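# Individual Causal Effects with Continuous Exposures: Sharp Limits for the Distribution of Derivative Effects under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average derivative effect does not say how the response to a small change in exposure varies between individuals. Bong and Lee (2023) estimate this average by matching, assuming that each individual has a smooth response curve. We determine how far their identification and consistency results extend from the mean of the individual derivatives to their distribution. We assume unconfoundedness, overlap, and sub-Gaussian outcomes whose conditional laws are Lipschitz in $d$ covariates. Each individual curve has slope bounded by $B$ at the target exposure and second derivative bounded by $L$.

For a fixed exposure window, the largest Wasserstein distance between two observationally equivalent distributions of derivatives is asymptotic to $(\pi B/2)\log\log(1/L)/\log(1/L)$ as $L\to0$. The minimax risk from $N$ observations is asymptotic to $(\pi B/4)\log\log(1/\epsilon)/\log(1/\epsilon)$ as $\epsilon=\max\{L,N^{-1/2},N^{-1/d}\}\to0$, and a matching estimator attains it. For linear curves, not knowing the generalized propensity score multiplies this risk by a factor tending to $\max\{1,d/2\}$. With the shrinking caliper of Bong and Lee, no estimator that uses only the outcomes inside the caliper is uniformly consistent.

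## 1 Introduction

When an exposure is continuous, a natural measure of its effect on individual $i$ is the slope $Y_i'(z_0)$ of that individual's potential outcome curve at a level $z_0$. The mean of these slopes can be zero while many individuals gain and many others lose. Their distribution is therefore of interest, but three things make it hard to learn. First, each curve is observed at only one point. Second, the curves need not be straight. Third, individuals with different exposures also differ in their covariates, and they can be matched only approximately.

Most work on continuous exposures concerns means. It includes methods based on the generalized propensity score (GPS) (Hirano and Imbens, 2004), higher-order estimators of the exposure-response function (Bonvini and Kennedy, 2022), and doubly robust estimators of its derivative (Zhang and Chen, 2025). Bong and Lee (2023) start from the individual. They assume that every curve $Y_i(\cdot)$ is differentiable, match each individual to one neighbor on either side of $z_0$, and treat the resulting secant as an estimate of $Y_i'(z_0)$. They show that the average causal derivative effect (ACDE), $\mathbb E[Y_i'(z_0)]$, is identified and that the average secant is consistent for it. This raises the question of how much more individual smoothness and matching can reveal.

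Earlier results cover two extremes. For general differentiable curves, derivatives of quantiles identify the mean slope at each outcome level (Hoderlein and Mammen, 2007). For exactly linear curves and a randomized exposure, the whole slope distribution is identified under support or tail conditions (Beran and Millar, 1994). With a bounded exposure, Gaillac and Gautier (2022) estimate Sobolev-smooth coefficient densities at powers of $\log\log N/\log N$. Logarithmic rates also occur in limited-angle tomography (Hohmann and Holzmann, 2016) and in Wasserstein estimation of Gaussian mixtures (Wu and Yang, 2020). Adding a random quadratic term can destroy identification (Masten, 2018). To our knowledge, the worst-case loss caused by a small amount of curvature has not been determined, nor has the cost of confounding.

We determine both, with exact leading constants. Two constructions give the main lower bounds. The first bends straight response curves by at most $L$, so that two populations have identical observable laws while their slope distributions differ by order $\log\log(1/L)/\log(1/L)$. Quadratic examples can give only $O(\sqrt L)$. The second keeps every curve straight and uses an irregular GPS to hide the same kind of difference. It shows that the covariate dimension enters the leading constant of the risk. For the upper bound, we replace the matched secant by higher divided differences.

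Several tools come from earlier work. Moments are used to control Wasserstein distance by Kong and Valiant (2017) and Wu and Yang (2020). Cai and Low (2011) obtain an exact minimax constant from polynomial approximation, and our constant comes from the approximation theorem of Favard (1937) and Akhiezer and Krein (1937). Perturbing the design and the outcome together follows Robins et al. (2009). Aronow and Lopatto (2026) use a rough design to match local likelihoods to any fixed order in variance estimation, and our second construction uses the same principle.

Section 2 gives the causal framework and the limit of identification. Section 3 defines the matching estimator. Section 4 states its risk and the minimax lower bound, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Notation and Causal Framework

Individual $i=1,\dots,N$ has covariates $\mathbf X_i\in[0,1]^d$, an exposure $Z_i\in[-1,1]$, and a potential outcome curve $Y_i(\cdot)$. The exposure level of interest is $z_0=0$. Write $A_i=Y_i(0)$ and $V_i=Y_i'(0)$. Our target is the law $G_P$ of $V_i$ in the population $P$, whose mean is the ACDE. We measure error by the Wasserstein distance $W_1$, which is the $L^1$ distance between distribution functions.

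The constants $d\ge1$, $B>0$, $\Lambda>0$ and $\zeta\in(0,1/2)$ are fixed. The sample size $N$, the curvature bound $L\in[0,1]$ and the caliper $\eta\in(0,1]$ may vary freely.

**Assumption 1 (Consistency and Unconfoundedness).** The triples $(\mathbf X_i,Z_i,Y_i(\cdot))$ are independent with law $P$. The outcome is $Y_i=Y_i(Z_i)$, and $Y_i(\cdot)$ is independent of $Z_i$ given $\mathbf X_i$.

**Assumption 2 (Overlap).** The density of $\mathbf X_i$ and the GPS $e(z,\mathbf x)=f_{Z\mid\mathbf X}(z\mid\mathbf x)$ take values in $[\zeta,1/\zeta]$.

As in Bong and Lee (2023), neither density has to be smooth. The next assumption strengthens their smoothness condition by bounding the curvature of each individual curve.

**Assumption 3 (Individual Smoothness).** Each $Y_i(\cdot)$ is twice continuously differentiable, with $|V_i|\le B$ and $\sup_z|Y_i''(z)|\le L$.

**Assumption 4 (Regularity).** The law $Q_{z,\mathbf x}$ of $Y_i(z)$ given $\mathbf X_i=\mathbf x$ satisfies $\int \exp(y^2/8)\,Q_{0,\mathbf x}(dy)\le2$ and
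$$W_1(Q_{z,\mathbf x},Q_{z,\mathbf x'})\le\Lambda\|\mathbf x-\mathbf x'\|\qquad\text{for }|z|\le\eta .$$

The number 8 only fixes the unit of the outcome. The second condition is the distributional version of a Lipschitz conditional mean.

Let $\mathcal P(L,\eta)$ be the set of populations satisfying Assumptions 1–4. The data are
$$\bigl(\mathbf X_i,\;Z_i,\;Y_i\,\mathbb I(|Z_i|\le\eta)\bigr),\qquad i=1,\dots,N.$$
Thus an estimator may use all covariates and exposures, together with the outcomes inside the caliper. When $\eta=1$, it may use everything.

Call two populations *equivalent* if they give the same law to the data. The worst-case failure of identification is
$$\Delta(L,\eta)=\sup\{W_1(G_P,G_{P'}):P,P'\in\mathcal P(L,\eta)\text{ are equivalent}\}.$$
Our results are expressed through the integer
$$K(\epsilon,\eta)=\min\{k\ge1:(\eta/\sqrt k)^k\le\epsilon\}.$$
For fixed $\eta$, taking logarithms gives
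$$K(\epsilon,\eta)\sim\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0).\tag{1}$$
In the theorems, $c$ and $C$ are positive and depend only on the fixed constants. A limit as $K\to\infty$ holds along every sequence of parameters for which $K\to\infty$.

**Theorem 1 (Limit of Identification).** *Under Assumptions 1–4, let $L>0$ and $K=K(L,\eta)$. Then $c/K\le\Delta(L,\eta)\le C/K$, and $K\Delta(L,\eta)\to\pi B$ as $K\to\infty$. In particular, for fixed $\eta$,*
$$\Delta(L,\eta)\sim\frac{\pi B}{2}\,\frac{\log\log(1/L)}{\log(1/L)}\qquad(L\to0).$$
*For any fixed $r\ge2$, the conclusions remain true if every curve must be $C^r$ with all derivatives of orders $2,\dots,r$ bounded by $L$. The constant $c$ may then depend on $r$.*

Identification under linearity is therefore very unstable, and no fixed amount of extra smoothness improves it.

Quadratic curves do not show this instability. If every curve is quadratic, the moments of $Y_i(z)$ are polynomials in $z$. They are then identified for all real $z$, and they determine the law of $Y_i(z)$ because it is sub-Gaussian. At $z=L^{-1/2}$ we have $|Y_i(z)/z-V_i|\le\sqrt L(|A_i|+1/2)$. Hence equivalent quadratic populations have slope distributions within $O(\sqrt L)$ of each other.

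## 3 Matching Framework

### 3.1 Matching Algorithm

If the curves are straight, $\mathbb E[Y_i(z)^j\mid\mathbf X_i]$ is a polynomial in $z$ of degree at most $j$. Its coefficient of $z^j$ is $\mathbb E[V_i^j\mid\mathbf X_i]$. A divided difference over $j+1$ matched individuals extracts this coefficient.

Fix $k\ge2$ and cut $[-\eta,\eta]$ into $2k-1$ intervals of equal length. Keep the first, the third, and so on, and call them $I_0,\dots,I_{k-1}$. Match individual $i$, with replacement, to
$$i_s=\operatorname*{argmin}_{l:\,Z_l\in I_s}\|\mathbf X_l-\mathbf X_i\|,\qquad s=0,\dots,k-1,$$
breaking ties by index. We estimate $\beta_j=\mathbb E[V_i^j]$ by $\hat\beta_0=1$ and
$$\hat\beta_j=\frac1N\sum_{i=1}^N\sum_{s=0}^j\frac{Y_{i_s}^{\,j}}{\prod_{0\le t\le j,\;t\ne s}(Z_{i_s}-Z_{i_t})},\qquad 1\le j<k.\tag{2}$$
For $k=2$, $\hat\beta_1$ is the estimator of Bong and Lee with gap parameter $\kappa=1/3$.

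If the GPS is known, we can instead use the weighted estimates
$$\hat\beta_j=\frac1N\sum_{i=1}^N\frac{w_j(Z_i)\,Y_i^j}{e(Z_i,\mathbf X_i)}.\tag{3}$$
Here $w_j$ is the Legendre polynomial of degree $j$ on $[-\eta,\eta]$, extended by zero and scaled so that $\int z^jw_j(z)\,dz=1$.

### 3.2 From Moments to a Distribution

Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cos\theta)=\cos j\theta$. Expand $T_j(v/B)$ in powers of $v$, replace each $v^l$ by $\hat\beta_l$, and call the result $\hat t_j$. Define a function on $[-B,B]$ by
$$\tilde F(B\cos\theta)=1-\frac\theta\pi-\frac1k\sum_{j=1}^{k-1}\hat t_j\cot\Bigl(\frac{j\pi}{2k}\Bigr)\sin j\theta,\qquad0\le\theta\le\pi.\tag{4}$$

**Algorithm 1 (Matching for the Distribution of Derivative Effects).** The inputs are the data, $B$, $\eta$ and $k$.

(a) Find the matches $i_0,\dots,i_{k-1}$ for every $i$. If some $I_s$ contains no exposure, return the point mass at zero.

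(b) Compute the moment estimates (2) and the function (4).

(c) Truncate $\tilde F$ to $[0,1]$ and take its increasing rearrangement on $[-B,B]$.

(d) Return the law $\hat G_k$ on $[-B,B]$ whose distribution function equals this rearrangement almost everywhere.

The *weighted version* skips step (a) and uses (3) in place of (2).

## 4 Asymptotic Properties and Minimax Risk

Curvature, sampling noise and matching discrepancy affect (2) at the scales $L$, $N^{-1/2}$ and $N^{-1/d}$. Taking powers and divided differences amplifies each of them by roughly $(\sqrt k/\eta)^k$. The largest of the three determines how many moments can be used.

**Theorem 2 (Risk of the Matching Estimator).** *Let $\epsilon=\max\{L,N^{-1/2},N^{-1/d}\}$ and $K=K(\epsilon,\eta)$. Fix an integer $m\ge4$ and take $k=\lfloor(1-3/m)(K-1)\rfloor$. Then, as $K\to\infty$,*
$$\sup_{P\in\mathcal P(L,\eta)}\mathbb E_P\,W_1(\hat G_k,G_P)\le\{1+o(1)\}\frac{\pi B}{2k}.$$
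*If the GPS is known, the weighted version satisfies the same statement with $\epsilon=\max\{L,N^{-1/2}\}$.*

Since $m$ is arbitrary, the risk $\{1+o(1)\}\pi B/(2K)$ is attained by letting $m$ grow slowly. Our main result is that no estimator does better. Define
$$\mathcal R=\inf_{\hat G}\sup_{P\in\mathcal P(L,\eta)}\mathbb E_P\,W_1(\hat G,G_P).$$
Let $\mathcal R_e$ be the same quantity when the supremum is restricted to populations with a given GPS $e$ satisfying Assumption 2.

**Theorem 3 (Minimax Risk).** *Under Assumptions 1–4, let $\epsilon=\max\{L,N^{-1/2},N^{-1/d}\}$ and $K=K(\epsilon,\eta)$. Then*
$$\frac cK\le\mathcal R\le\frac CK,\qquad\text{and}\qquad K\mathcal R\to\frac{\pi B}2\quad\text{as }K\to\infty.$$
*The same conclusions hold for $\mathcal R_e$, uniformly in $e$, with $\epsilon=\max\{L,N^{-1/2}\}$.*

The populations used for the lower bounds also satisfy Assumptions 1–4 and S.1 of Bong and Lee (2023). These bounds therefore limit any extension of their results. The upper bounds use our stronger assumptions, and the choice of $k$ uses $L$.

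**Corollary 1 (Cost of an Unknown GPS).** *Under Assumptions 1–4 with $L=0$ and fixed $\eta$, as $N\to\infty$,*
$$\mathcal R\sim\frac{\pi B\max\{d,2\}}4\,\frac{\log\log N}{\log N},\qquad\frac{\mathcal R}{\mathcal R_e}\to\max\Bigl\{1,\frac d2\Bigr\}.$$

For averages, the covariate dimension changes the order of the matching bias (Abadie and Imbens, 2006). Here it leaves the order of the risk unchanged and multiplies the constant. No bias correction can remove that factor over this model.

**Corollary 2 (Shrinking Calipers).** *Under Assumptions 1–4, if $\eta\le N^{-1/(d+3)}$, then $\mathcal R\ge c$, even when $L=0$.*

The asymptotic theory of Bong and Lee takes $\eta=o(N^{-1/(d+3)})$. With such a caliper, no estimator based on the outcomes inside it is uniformly consistent for the distribution of derivative effects.

## 5 Conclusion

Individual smoothness carries information beyond the ACDE, and matching can extract all of it to first order in worst-case Wasserstein risk. Under Assumptions 1–4, this information amounts to about $K$ moments of the individual derivative effect. The number $K$ is the smallest of three limits, set by curvature, sample size and confounding. Once curvature sets the limit, more data no longer improve the risk to first order.

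These are worst-case statements, and particular populations may allow much better accuracy. We have not treated a smooth but unknown GPS, or a large nonlinear trend shared by all individuals with the same covariates. Either could change the constant in Theorem 3.

# Supplementary Materials

## S.1 Constructions and Proofs

Fix an integer $m\ge4$. Constants may now depend on $m$ and may change from line to line. We take $k$ larger than a constant $k_0$ of this kind, and we absorb fixed powers of $k$ into $C^k$. Every $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, $L$ and $\eta$.

### S.1.1 A Common Construction

**Lemma S.1 (Two Slope Distributions).** *There are probability laws $G_0,G_1$ on $[-B,B]$ with equal moments of all orders below $k$ and $W_1(G_0,G_1)\ge\{1-o(1)\}\pi B/k$.*

*Proof.* Put $l=\lfloor\sqrt k\rfloor$, $n=k+2l$ and $\theta_j=j\pi/n$ for $0\le j<2n$. Let $G_0$ be the law of $B\cos\theta_j$ when $j$ is drawn from the even indices with probability proportional to $\sin^{2l}\theta_j$. Define $G_1$ in the same way from the odd indices.

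The average of a trigonometric polynomial of degree below $n$ over either set of indices equals its average over the circle. Applying this to $\cos^i\theta\,\sin^{2l}\theta$ for $i<k$ shows that the moments agree. It also gives $\mathbb E\sin^2\theta_j=(2l+1)/(2l+2)$.

For odd $j$, the distance from $B\cos\theta_j$ to the support of $G_0$ is at least
$$B\min_{\pm}|\cos(\theta_j\pm\pi/n)-\cos\theta_j|\ge\frac{\pi B}n\Bigl(|\sin\theta_j|-\frac\pi{2n}\Bigr).$$
Take the expectation and use $|\sin\theta|\ge\sin^2\theta$. ∎

We next choose the intercepts. Let $\chi$ be the indicator of $[-2\sqrt k,2\sqrt k]$, convolved $3k$ times with the uniform density on $[-1/(3\sqrt k),1/(3\sqrt k)]$. Then $0\le\chi\le1$, $\chi=1$ on $[-\sqrt k,\sqrt k]$, and $\chi=0$ outside $[-3\sqrt k,3\sqrt k]$. Moreover, $\|\chi^{(j)}\|_\infty\le(3\sqrt k)^j$ for $j\le2k$.

Let $\phi$ be the standard normal density. Fourier inversion gives $\|\phi^{(j)}\|_\infty\le j^{j/2}$. By the Leibniz rule, the even function $g=(1-1/k)\chi\phi$ satisfies
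$$\|g^{(j)}\|_\infty\le(5\sqrt k)^j\quad(j\le2k),\qquad\phi-g\ge\phi/k,\qquad\int g=1-o(1).\tag{S.1}$$

Let $U$ be the uniform law on $[-B,B]$. For $\omega\in\{0,1\}$, define a law of $(A,V)$ by
$$\Pi_\omega(da,dv)=g(a)\,da\,G_\omega(dv)+\{\phi(a)-g(a)\}\,da\,U(dv).$$
Under both laws, $A$ is standard normal, so $\mathbb E\exp(A^2/8)=2/\sqrt3$. The marginal laws $\bar G_\omega$ of $V$ satisfy
$$W_1(\bar G_0,\bar G_1)=\Bigl(\int g\Bigr)W_1(G_0,G_1)\ge\{1-o(1)\}\frac{\pi B}k.\tag{S.2}$$

Let $p_\omega(z,\cdot)$ be the density of $A+zV$ under $\Pi_\omega$, and put $R=3\sqrt k+B$. By (S.1), $p_\omega$ is positive everywhere, and
$$p_0(z,y)\ge C^{-k},\qquad\phi(y)-g(y)\ge C^{-k}\qquad(|z|\le1,\ |y|\le R+1).\tag{S.3}$$

To compare $p_0$ and $p_1$, define
$$\gamma(v)=\int\frac{(t-v)_+^{k-1}}{(k-1)!}\,(G_1-G_0)(dt).$$
This function is $C^{k-2}$, and it vanishes outside $[-B,B]$ because the moments agree. For $j\le m$,
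$$\|\gamma^{(j)}\|_\infty\le\frac{2(2B)^{k-1-j}}{(k-1-j)!}\le C^kk^{-k}.$$
Taylor's formula gives $\int f\,d(G_1-G_0)=\int f^{(k)}\gamma$ for $f\in C^k$. Taking $f(v)=g(y-zv)$, we obtain
$$p_1(z,y)-p_0(z,y)=z^k\Theta(z,y),\qquad\Theta(z,y)=(-1)^k\int g^{(k)}(y-zv)\gamma(v)\,dv.\tag{S.4}$$
For $|z|\le1$, we have $|\Theta|\le C^kk^{-k/2}$, and $\Theta=0$ when $|y|\ge R$.

Finally, put $\tau=\eta^{k-m}k^{-k/2}$. For $\epsilon\in(0,1]$ and every fixed $C$, we claim that
$$k\ge(1+3/m)K(\epsilon,\eta)\quad\Longrightarrow\quad C^k\tau=o(1)\,\epsilon^{1+2/m}.\tag{S.5}$$
To see this, write $K=K(\epsilon,\eta)$ and $\alpha=\eta/\sqrt k$. Then $\alpha^K\le\epsilon$, $\tau\le\alpha^{k-m}$, and $k-(1+2/m)K\ge k/(m+3)$. Hence $\tau\le\epsilon^{1+2/m}\alpha^{k/(m+3)-m}$. Since $\alpha\le k^{-1/2}$, the last factor is $o(C^{-k})$.

### S.1.2 Proof of Theorem 1

Let $K=K(L,\eta)$ and $k\ge(1+3/m)K$. In both populations below, the curves are independent of $(\mathbf X,Z)$, which may have any common law satisfying Assumption 2. Population $P_0$ has the straight curves $A+zV$ with $(A,V)\sim\Pi_0$. We obtain $P_1$ by bending straight curves drawn from $\Pi_1$.

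Let $F_\omega(z,\cdot)$ be the distribution function of $p_\omega(z,\cdot)$. Integrating (S.4) gives
$$D(z,y):=F_1(z,y)-F_0(z,y)=(-z)^k\int g^{(k-1)}(y-zv)\gamma(v)\,dv.$$
For $|z|\le\eta$, $D$ and its partial derivatives of order at most $m$ are bounded by $C^k\tau$. Also, $D=0$ for $|y|\ge R$. Define $S$ by
$$F_0\bigl(z,y+S(z,y)\bigr)=F_1(z,y).$$
By the implicit function theorem, $S$ is $C^m$. It vanishes for $|y|\ge R$.

To bound $S$ for $|y|\le R$, let $t_0\ge C^{-k}$ be the minimum of $p_0$ over the region in (S.3). For $|t|\le t_0$, define $H(z,y,t)$ by $F_0(z,H)=F_0(z,y)+t$. Then $|H|\le R+1$.

Implicit differentiation expresses each partial derivative of $H$ of order $1,\dots,m+1$ as a fixed polynomial in $1/p_0(z,H)$ and the partial derivatives of $F_0$ of order at most $m+1$. By (S.1) and (S.3), these derivatives of $H$ are bounded by $C^k$. By (S.5), $|D|\le t_0$ for $|z|\le\eta$. Since $H(z,y,0)=y$,
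$$S(z,y)=D(z,y)\int_0^1\partial_tH\bigl(z,y,sD(z,y)\bigr)\,ds.$$
The Leibniz and chain rules now bound all partial derivatives of $S$ of order at most $m$ by $C^k\tau$ on $|z|\le\eta$. The formula also shows that $S=O(|z|^k)$ as $z\to0$, uniformly in $y$.

Under $P_1$, draw $(A,V)\sim\Pi_1$ and set
$$Y(z)=A+zV+S(z,A+zV),\qquad|z|\le\eta.$$
Beyond $\pm\eta$, continue the curve by its Taylor polynomial of degree $m$ at that endpoint. Then $Y$ is $C^m$, with $Y(0)=A$ and $Y'(0)=V$.

For $2\le j\le m$ and $|z|\le\eta$, we have $Y^{(j)}=(\partial_z+V\partial_y)^jS$, which is bounded by $C^k\tau$. The continuation multiplies this bound by at most 3. By (S.5), all these derivatives are bounded by $L$. Thus $P_0,P_1\in\mathcal P(L,\eta)$.

By the definition of $S$, $Y(z)$ has density $p_0(z,\cdot)$ under $P_1$ for every $|z|\le\eta$. The two populations are therefore equivalent, and (S.2) gives
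$$\Delta(L,\eta)\ge\{1-o(1)\}\frac{\pi B}k.\tag{S.6}$$
Taking $k=\lceil(1+3/m)K\rceil+k_0$ yields $\Delta\ge c/K$ and $\liminf_{K\to\infty}K\Delta\ge\pi B/(1+3/m)$. For $m\ge r$, both populations also satisfy the extra smoothness requirement.

For the upper bound, equivalent populations $P,P'$ and any estimator satisfy
$$W_1(G_P,G_{P'})\le\mathbb E_PW_1(\hat G,G_P)+\mathbb E_{P'}W_1(\hat G,G_{P'}).\tag{S.7}$$
Apply Theorem 2, which is proved independently below, with $N$ so large that $\epsilon=L$. This gives $\limsup_{K\to\infty}K\Delta\le\pi B/(1-3/m)$. Together with $\Delta\le2B$, it also gives $\Delta\le C/K$. Letting $m\to\infty$ and using (1) completes the proof. ∎

### S.1.3 Proof of Theorem 2

We use the following theorem of Favard (1937) and Akhiezer and Krein (1937). Let $u$ be even, $2\pi$-periodic and $B$-Lipschitz, with coefficients $a_j=\frac2\pi\int_0^\pi u(\theta)\cos j\theta\,d\theta$. Then
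$$\sup_\theta\Bigl|u(\theta)-\frac{a_0}2-\sum_{j=1}^{k-1}\lambda_ja_j\cos j\theta\Bigr|\le\frac{\pi B}{2k},\qquad\lambda_j=\frac{j\pi}{2k}\cot\frac{j\pi}{2k}.\tag{S.8}$$

**Lemma S.2 (From Moments to Wasserstein Error).** *For any moment estimates with $\hat\beta_0=1$, the law produced by (4) and steps (c)–(d) satisfies*
$$W_1(\hat G_k,G_P)\le\frac{\pi B}{2k}+C^k\sum_{j=1}^{k-1}|\hat\beta_j-\beta_j|.$$

*Proof.* Let $\tilde G$ be the image under $\theta\mapsto B\cos\theta$ of the signed density $\pi^{-1}(1+2\sum_j\lambda_j\hat t_j\cos j\theta)$ on $[0,\pi]$. It has total mass one and distribution function $\tilde F$.

Let $f$ be 1-Lipschitz and put $u(\theta)=f(B\cos\theta)$. Then $\int f\,d\tilde G=a_0/2+\sum_j\lambda_ja_j\hat t_j$. Write $t_j=\mathbb E\,T_j(V/B)$. Since $|\lambda_ja_j|\le2B$, (S.8) gives
$$\Bigl|\int f\,d(\tilde G-G_P)\Bigr|\le\frac{\pi B}{2k}+2B\sum_j|\hat t_j-t_j|.$$
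The supremum of the left side over $f$ is the $L^1$ distance from $\tilde F$ to the distribution function of $G_P$. Truncation does not increase this distance. Increasing rearrangement does not increase the $L^1$ distance to a nondecreasing function either (Chernozhukov et al., 2009, Proposition 1). Finally, the absolute coefficients of $T_j$ sum to at most $3^j$. ∎

It remains to bound the moment errors. Let $k$ be as in Theorem 2 and put $\alpha=\eta/\sqrt k$. The minimality of $K$ gives $\epsilon\le\alpha^{K-1}$. Since $(1-2/m)(K-1)\ge k+k/m$,
$$(C/\alpha)^k\epsilon^{1-2/m}\le C^kk^{-k/(2m)}.\tag{S.9}$$
Also $N^{-1/2}\le\alpha^k$, so $k/\eta\le N^{1/k}$ and $N\ge k^k$.

Divide $[0,1]^d$ into cubes of side $1/J$, where $J=\lceil N^{(1-1/m)/d}\rceil$. Let $\Omega$ be the event that every cube contains an individual with exposure in $I_s$, for every $s$. Each $I_s$ has length $h\ge\eta/k$. For $k\ge2m$, Assumption 2 gives
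$$\mathbb P(\Omega^c)\le kJ^d\exp\{-\zeta^2N\eta/(kJ^d)\}\le2^dN^2\exp\{-cN^{1/(2m)}\}=o(1/k).$$

**Lemma S.3 (Error of the Matched Moments).** *For $1\le j<k$, the estimates (2) satisfy*
$$\mathbb E\bigl[|\hat\beta_j-\beta_j|\,\mathbb I(\Omega)\bigr]\le(C/\alpha)^k\epsilon^{1-2/m}.$$

*Proof.* Write $w_{is}$ for the coefficient of $Y_{i_s}^j$ in the inner sum of (2). Since $|Z_{i_s}-Z_{i_t}|\ge|s-t|h$,
$$\sum_{s=0}^j|w_{is}|\le\sum_{s=0}^j\frac{h^{-j}}{s!\,(j-s)!}\le\frac{(2k/\eta)^j}{j!}\le(C/\eta)^k.\tag{S.10}$$
Define
$$M_j(z,\mathbf x)=\int y^j\,Q_{z,\mathbf x}(dy),\qquad\bar M_j(z,\mathbf x)=\mathbb E[(A+zV)^j\mid\mathbf X=\mathbf x].$$
Both $|Y(z)|$ and $|A+zV|$ are at most $|A|+B+1$. By Assumption 4, the conditional $p$th moment of this bound is at most $(C\sqrt p)^p$ for $p\ge1$. Since $|Y(z)-A-zV|\le L$,
$$|M_j-\bar M_j|\le(C\sqrt k)^kL.\tag{S.11}$$
For $|z|\le\eta$, let $(Y,\tilde Y)$ be an optimal coupling of $Q_{z,\mathbf x}$ and $Q_{z,\mathbf x'}$. Hölder's inequality gives
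$$
\begin{aligned}
|M_j(z,\mathbf x)-M_j(z,\mathbf x')|&\le j\,\bigl(\mathbb E|Y-\tilde Y|\bigr)^{1-1/m}\bigl\{\mathbb E(|Y|+|\tilde Y|)^{m(j-1)+1}\bigr\}^{1/m}\\
&\le(C\sqrt k)^k\|\mathbf x-\mathbf x'\|^{1-1/m}.
\end{aligned}\tag{S.12}
$$

Put $\xi_l=Y_l^j-M_j(Z_l,\mathbf X_l)$ and decompose
$$Y_{i_s}^j=\bar M_j(Z_{i_s},\mathbf X_i)+(M_j-\bar M_j)(Z_{i_s},\mathbf X_i)+\{M_j(Z_{i_s},\mathbf X_{i_s})-M_j(Z_{i_s},\mathbf X_i)\}+\xi_{i_s}.$$
The first term contributes exactly $N^{-1}\sum_i\mathbb E[V_i^j\mid\mathbf X_i]$ to $\hat\beta_j$. This has mean $\beta_j$ and standard deviation at most $B^jN^{-1/2}$.

By (S.10) and (S.11), the second term contributes at most $(C/\alpha)^kL$. On $\Omega$, every match is within distance $\sqrt d/J$. By (S.10) and (S.12), the third term then contributes at most $(C/\alpha)^kN^{-(1-1/m)^2/d}$.

For the last term, let $n_l$ be the number of times individual $l$ is used as a match. On $\Omega$, two individuals who share a match are within distance $2\sqrt d/J$ of each other. Hence
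$$\mathbb E\Bigl[\mathbb I(\Omega)\sum_ln_l^2\Bigr]\le k(N+CN^2J^{-d})\le CkN^{1+1/m}.$$
Given all covariates and exposures, the $\xi_l$ are independent and centered, with variances at most $(C\sqrt k)^{2k}$. The coefficient of $\xi_l$ in $\hat\beta_j$ is at most $(C/\eta)^kn_l/N$ in absolute value. The root mean square contribution of the last term on $\Omega$ is therefore at most $(C/\alpha)^kN^{-(1-1/m)/2}$.

Each of the four errors is at most $(C/\alpha)^k\epsilon^{1-2/m}$. ∎

The loss is at most $2B$ on $\Omega^c$. Lemmas S.2 and S.3, together with (S.9), now give the first statement of Theorem 2.

Suppose next that the GPS is known, and let $\epsilon=\max\{L,N^{-1/2}\}$. The standard Legendre polynomial of degree $j$ is bounded by one on $[-1,1]$, and its integral against $z^j$ is $2^{j+1}(j!)^2/(2j+1)!$. Hence $|w_j|\le(C/\eta)^k$ for $j<k$.

The estimate (3) has mean $\int w_j(z)\,\mathbb E[Y(z)^j]\,dz$. By orthogonality and (S.11), its bias is at most $(C/\alpha)^kL$. Its standard deviation is at most $(C/\alpha)^kN^{-1/2}$. Lemma S.2 and (S.9) apply as before. ∎

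### S.1.4 Proof of Theorem 3

We first prove the algebraic fact behind the confounding bound. On any $m$ exposure values, $z^k$ agrees with a polynomial of degree below $m$. The coefficients of that polynomial depend on the exposure values, and a mixture of exposure densities can reproduce this dependence.

**Lemma S.4 (Hiding a Polynomial with the GPS).** *Put $M=k^22^{mk}\eta^{k-m}$. Consider pairs $(e,q)$, where $e$ is a probability density on $[-1,1]$ with values in $[\zeta,1/\zeta]$, and $q$ is a polynomial of degree below $m$ with coefficients in $[0,mM]$. There is a finitely supported signed measure $\nu$ on such pairs, with total mass zero and total variation at most $C/k^2$, such that*
$$\int\prod_{i=1}^m\bigl[2e(z_i)\{1+t_iq(z_i)\}\bigr]\,d\nu(e,q)=\prod_{i=1}^m(1+t_iz_i^k)-1.\tag{S.13}$$
*The identity holds for all $z_i\in[-1,1]$ and all real $t_i$ such that $t_i=0$ whenever $|z_i|>\eta$.*

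*Proof.* Let $u(z)=(z/\eta)\mathbb I(|z|\le\eta)$ and $u_i=u(z_i)$. For a polynomial, let $\|\cdot\|$ denote the sum of its absolute coefficients. This norm is submultiplicative.

Divide $x^k$ by $\prod_i(x-u_i)$ and write the remainder as $\sum_{j<m}\rho_j(\mathbf u)x^j$. Each $\rho_j$ is a symmetric polynomial in $\mathbf u=(u_1,\dots,u_m)$. Passing from one power of $x$ to the next requires one replacement of $x^m$ by $x^m-\prod_i(x-u_i)$, which has norm below $2^m$. Hence $\|\rho_j\|\le2^{mk}$.

Set $s_j=\eta^{k-j}\rho_j/M$. Then $\|s_j\|\le k^{-2}$, and
$$z_i^k=M\sum_{j<m}s_j(\mathbf u)\,z_i^j\qquad\text{whenever }|z_i|\le\eta.$$

For $\mathbf c\in\mathbb R^m$, put $q_{\mathbf c}(z)=M\sum_{j<m}c_jz^j$ and $F(\mathbf c)=\prod_i\{1+t_iq_{\mathbf c}(z_i)\}$. The right side of (S.13) is $F(\mathbf s(\mathbf u))-F(\mathbf 0)$. The polynomial $F$ has degree at most $m$ in each coordinate. If $\ell_{\mathbf c}$ are the Lagrange polynomials of the grid $\{0,\dots,m\}^m$, then
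$$F(\mathbf s(\mathbf u))-F(\mathbf 0)=\sum_{\mathbf c\in\{0,\dots,m\}^m}\bigl\{\ell_{\mathbf c}(\mathbf s(\mathbf u))-\ell_{\mathbf c}(\mathbf 0)\bigr\}F(\mathbf c).\tag{S.14}$$
Each expression in braces is a symmetric polynomial in $\mathbf u$ of norm at most $C/k^2$. It is therefore a linear combination, with total absolute weight at most $C/k^2$, of sums $\sum_\pi\prod_iu_i^{n_{\pi(i)}}$ over permutations $\pi$. Here $n_1,\dots,n_m$ are nonnegative integers and $0^0=1$.

Choose $c_0\in(0,1/m)$ with $(1-mc_0)/(1+mc_0)\ge2\zeta$. For independent uniform signs $\sigma_1,\dots,\sigma_m$, put $h_\sigma(z)=1+c_0\sum_l\sigma_lu(z)^{n_l}$. Then
$$\sum_\pi\prod_iu_i^{n_{\pi(i)}}=c_0^{-m}\,\mathbb E_\sigma\Bigl[\sigma_1\cdots\sigma_m\prod_ih_\sigma(z_i)\Bigr],\tag{S.15}$$
because a term of the expanded product survives the expectation only if it contains every sign exactly once.

The density $e_\sigma=h_\sigma/\int h_\sigma$ takes values in $[\zeta,1/\zeta]$, and $h_\sigma$ equals $2e_\sigma$ times a constant in $(0,2)$. Substituting (S.15) into (S.14) gives (S.13), with a measure $\nu$ that does not depend on the $z_i$ or $t_i$ and has total variation at most $C/k^2$. Setting all $t_i=0$ and integrating over the $z_i$ shows that $\nu$ has total mass zero. ∎

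We now prove the lower bound. Let $k\ge(1+3/m)K$. We show that
$$\mathcal R\ge\{1-o(1)\}\frac{\pi B}{2k},\tag{S.16}$$
considering separately the three possible values of $\epsilon$. For any two data laws $\mathbb M_0,\mathbb M_1$ and any two distributions $G^0,G^1$, the triangle inequality gives
$$\max_\omega\mathbb E_{\mathbb M_\omega}W_1(\hat G,G^\omega)\ge\tfrac12W_1(G^0,G^1)\{1-\mathrm{TV}(\mathbb M_0,\mathbb M_1)\}.\tag{S.17}$$

*Case 1: $\epsilon=L$.* Apply (S.17) to the equivalent populations used for (S.6).

*Case 2: $\epsilon=N^{-1/2}$.* Use straight curves with $(A,V)\sim\Pi_0$ or $\Pi_1$, independent of $(\mathbf X,Z)$. By (S.3)–(S.5), the chi-squared divergence for one observation is at most
$$\sup_{|z|\le\eta}\int\frac{z^{2k}\Theta(z,y)^2}{p_0(z,y)}\,dy\le C^k\tau^2=o(1/N).$$
The total variation distance between the two sample laws is thus $o(1)$. Now apply (S.2) and (S.17).

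Cases 1 and 2 work with any given GPS, so they also prove (S.16) for $\mathcal R_e$ with its own value of $K$.

*Case 3: $\epsilon=N^{-1/d}$.* All curves in this case are straight, and $\mathbf X$ is uniform. For $0\le j<m$, define
$$\psi_j(a,v)=(-1)^kg^{(k-j)}(a)\,\gamma^{(j)}(v).$$
Each $\psi_j$ has integral zero, is supported in $[-R,R]\times[-B,B]$, and is bounded by $C^kk^{-k/2}$. Integrating by parts $j$ times gives
$$\int\psi_j(y-zv,v)\,dv=z^j\Theta(z,y).\tag{S.18}$$

Divide $[0,1]^d$ into cubes of side $1/J$, now with $J=\lceil kN^{(1+2/m)/d}\rceil$. Let $b(\mathbf x)$ be the minimum of 1 and $kJ$ times the distance from $\mathbf x$ to the boundary of its cube. Then $\bar b=\int b\ge(1-2/k)^d$.

Each cube receives one of the following types, where $(e,q)$ ranges over the support of $\nu$ and $q(z)=\sum_jq_jz^j$. The last column follows from (S.4) and (S.18).

| Type | GPS | Law of $(A,V)$ given $\mathbf x$ | Density of $Y(z)$ given $\mathbf x$ |
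|---|---|---|---|
| $0$ | $1/2$ | $\Pi_0$ | $p_0$ |
| $1$ | $1/2$ | $\Pi_0+b(\mathbf x)(\Pi_1-\Pi_0)$ | $p_0+b(\mathbf x)z^k\Theta$ |
| $(e,q)$ | $e(z)$ | $\Pi_0+b(\mathbf x)\sum_jq_j\psi_j\,da\,dv$ | $p_0+b(\mathbf x)q(z)\Theta$ |

We check that every assignment of types gives a population in $\mathcal P(0,\eta)$. The first two types have a standard normal intercept. For the third, $|\sum_jq_j\psi_j|\le C^k\tau$. By (S.3) and (S.5), this perturbation is at most half the density of the second component of $\Pi_0$. The perturbed law is therefore a probability law bounded above by $\frac32\Pi_0$, and it has $\mathbb E\exp(A^2/8)\le\sqrt3<2$.

For $|z|\le\eta$, the function multiplying $b(\mathbf x)$ in the last column has integral zero, is supported in $[-R,R]$, and is bounded by $C^k\tau$. The function $b$ is $kJ$-Lipschitz and vanishes on the cube boundaries. Hence $\mathbf x\mapsto Q_{z,\mathbf x}$ is Lipschitz in $W_1$ on all of $[0,1]^d$, with constant at most $JC^k\tau$. Since $J\le2k\epsilon^{-(1+2/m)}$, this constant is $o(1)$ by (S.5). Assumptions 1–4 follow.

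Write $\nu=\nu^+-\nu^-$, where both parts have mass $\nu_0\le C/k^2$. Define two priors by drawing the types independently across cubes from
$$\frac{\delta_{\text{type }0}+\nu^+}{1+\nu_0}\qquad\text{and}\qquad\frac{\delta_{\text{type }1}+\nu^-}{1+\nu_0},$$
respectively. Let $\mathbb M_0$ and $\mathbb M_1$ be the resulting laws of the data.

Given $\mathbf X=\mathbf x$, the likelihood ratio of one observation relative to type 0 is $1+tz^k$ for type 1 and $2e(z)\{1+tq(z)\}$ for type $(e,q)$, where
$$t=b(\mathbf x)\,\mathbb I(|z|\le\eta)\,\Theta(z,y)/p_0(z,y).$$
Thus (S.13) says that $m$ observations in one cube have the same conditional law under the two priors, whatever their covariates. Integrating out observations gives the same conclusion for fewer than $m$.

The covariates have the same law under both priors, and the cubes are conditionally independent given the covariates. The two conditional data laws therefore coincide unless some cube contains more than $m$ individuals. It follows that
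$$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le J^d\binom N{m+1}J^{-d(m+1)}\le N^{m+1}J^{-dm}\le k^{-dm}.$$

Let $G^\omega$ be the slope distribution when every cube has type $\omega$. Then $G^1-G^0=\bar b(\bar G_1-\bar G_0)$, so (S.2) gives $W_1(G^0,G^1)\ge\{1-o(1)\}\pi B/k$. Under prior $\omega$, the cubes not of type $\omega$ have expected total volume at most $\nu_0$. Hence the prior mean of $W_1(G_P,G^\omega)$ is at most $2B\nu_0=O(k^{-2})$. Subtracting this from (S.17) proves (S.16) in Case 3.

Taking $k=\lceil(1+3/m)K\rceil+k_0$ in (S.16) gives $\mathcal R\ge c/K$. Theorem 2 and the trivial bound $\mathcal R\le B$ give $\mathcal R\le C/K$. The same two results yield
$$\frac{\pi B}{2(1+3/m)}\le\liminf_{K\to\infty}K\mathcal R\le\limsup_{K\to\infty}K\mathcal R\le\frac{\pi B}{2(1-3/m)},$$
and likewise for $\mathcal R_e$. Letting $m\to\infty$ completes the proof. ∎

These populations also satisfy the regularity conditions of Bong and Lee (2023). Since $\int y\,\Theta\,dy=\int y^2\Theta\,dy=0$, their conditional means and variances do not depend on $\mathbf x$. Since $g$ is even, $A$ and $V$ are uncorrelated under $\Pi_0$ and $\Pi_1$, so the variance is at least 1 for straight curves. Bending moves each curve by at most $L/2\le1/2$, which leaves a variance of at least $1/4$. Their remaining conditions follow directly from Assumptions 1–4.

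### S.1.5 Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 3 and (1), with $\epsilon=N^{-1/\max\{d,2\}}$ for $\mathcal R$ and $\epsilon=N^{-1/2}$ for $\mathcal R_e$.

For Corollary 2, we have $\eta^3\le N^{-3/(d+3)}\le N^{-1/\max\{d,2\}}\le\epsilon$. Hence $K\le3$, and Theorem 3 bounds $\mathcal R$ below by a positive constant. ∎
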